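# Universal Rates for Active Learning of Definable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning curves of active learning for concept classes that are definable in an o-minimal expansion of the real field. These include all semialgebraic classes and every fixed neural architecture with ReLU, sigmoid or softmax units.

We first show that every such class is learnable at an exponential rate, for every target and even under bounded label noise, provided that the marginal is *regular*. This means that it is the image, under a known definable map, of an unknown density that is locally bounded below on a known open definable set and meets mild integrability conditions. The constants depend on the distribution. No smoothness, identifiability or non-degeneracy is required of the target.

We then turn to arbitrary marginals in the realizable case, where Hanneke et al. (2024) characterized the optimal rate through infinite trees. For definable classes we show that this rate is determined by the one-parameter subfamilies of the pointwise closure of the class. Exponential rates force the class to split, near a generic parameter, into finitely many threshold problems. For semialgebraic classes with rational coefficients, the optimal rate can be computed from the defining formula.

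## 1 Introduction

An active learner sees many unlabeled examples and pays only for the labels it requests. For thresholds on the line, binary search turns $n$ labels into error $e^{-\Omega(n)}$, whereas $n$ random labels give error of order $1/n$. A central question of the area is how far this exponential improvement extends.

If the guarantee must be uniform over targets, it already fails for intervals (Dasgupta, 2005). Balcan et al. (2010) observed that it can be recovered when the constants may depend on the target. They proved this for several pairs of a class and a marginal, and asked for general conditions. Hanneke et al. (2024) settled the version in which one learner must handle every marginal: exponential rates are possible exactly when the class has no *infinite star tree*.

That theorem raises two questions about the models that are used in practice. First, halfplanes have an infinite star tree, and hence so does every model that contains them. The distributions that witness this are spread over infinitely many carefully placed atoms. Does the obstruction survive for, say, a deep network with Gaussian inputs? Second, the criterion quantifies over infinite objects. What does it say about the geometry of a model, and can it be checked?

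We answer both questions for all definable classes. Under regular marginals the obstruction disappears for every class and every target. Under arbitrary marginals it is always witnessed by a single curve of concepts, and for semialgebraic classes an algorithm can detect it.

### 1.1 Related Work

**Active Learning.** Hanneke and Yang (2015) characterized uniform exponential rates by the star number. Balcan et al. (2010) obtained target-dependent polylogarithmic label complexity for unions of intervals, for halfspaces under the uniform distribution on a sphere, and for certain decision trees. They split a class into countably many easy subclasses and aggregate the resulting learners. We use this idea too.

The closest general result that we know is due to Friedman (2009); see also Hanneke (2014). It treats smoothly parametrized classes under transversality and non-degeneracy conditions at the target. Such conditions fail for overparametrized networks, and we need none of them. For halfspaces, Sharma (2026) obtains uniform logarithmic label bounds under support conditions, given unlimited unlabeled data. Wang and Dughmi (2026) study exponential improvements when queries may be synthesized. Locating a boundary by line searches goes back at least to Baum (1991).

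**Universal Rates.** The framework is due to Bousquet et al. (2021). Hanneke (2012) proved that every VC class is actively learnable at rate $o(1/n)$. We build on the classification of Hanneke et al. (2024), recalled as Theorem 1.1.

**Definable Classes.** O-minimality is a standard tool for proving that the VC dimension is finite (Laskowski, 1992; Macintyre and Sontag, 1993). We also use its stratification theorems and the definability of limit sets (Marker and Steinhorn, 1994; van den Dries, 2005).

### 1.2 Formal Setting

**Learning Model.** We use the model of Hanneke et al. (2024). Let $P$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathrm{er}_P(h)=P(h(X)\ne Y)$. A learner with budget $n$ draws $u(n)$ independent unlabeled points, where $u$ is fixed in advance. It adaptively requests at most $n$ of their labels and outputs a classifier $\hat h_n$.

We call $P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}_P(h)=0$. The class $\mathbb H$ is *learnable at rate $R$* if some learner satisfies $\mathbb E[\mathrm{er}_P(\hat h_n)]\le CR(cn)$ for every realizable $P$, with $C,c>0$ depending on $P$. A lower bound asserts that every learner satisfies the reverse inequality for some realizable $P$ and infinitely many $n$.

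**Combinatorial Measures.** In an *infinite Littlestone tree*, each node carries one point, and its two outgoing edges assign that point the labels $0$ and $1$. In an *infinite star tree*, a node at depth $j$ carries $j+1$ labeled points and has $j+1$ outgoing edges. The $i$-th edge assigns these labels with the $i$-th one reversed. In both trees, the labels assigned along each finite path must be realized by some $h\in\mathbb H$.

**Theorem 1.1** (Hanneke et al., 2024, Theorem 1.6). *Let $\mathbb H$ be a measurable class of finite VC dimension. Without an infinite Littlestone tree, it admits arbitrarily fast rates. With an infinite Littlestone tree and no infinite star tree, its optimal rate is $e^{-n}$. With an infinite star tree, it is learnable at rate $o(1/n)$, and every rate function $R(n)=o(1/n)$ is a lower bound.*

**Definable Classes.** Fix an o-minimal expansion of the real field, that is, one in which every first-order definable subset of $\mathbb R$ is a finite union of points and intervals. Definitions may use real parameters. The main examples are the real field itself, whose definable sets are the semialgebraic sets, and its expansion by $\exp$ (Wilkie, 1996).

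A nonempty class $\mathbb H=\{h_\theta:\theta\in\Theta\}$ on a nonempty domain $\mathcal X$ is *definable* if $\mathcal X$, $\Theta$ and $\{(x,\theta):h_\theta(x)=1\}$ are definable subsets of Euclidean spaces.

The *closure* $\overline{\mathbb H}$ consists of the functions that agree with a member of $\mathbb H$ on each finite set. It is again a definable class. A distribution is realizable exactly when some $g\in\overline{\mathbb H}$ has zero error (Appendix A). We say that $P$ has *bounded noise* if there are $g^*\in\overline{\mathbb H}$ and $\eta<1/2$ with $P(Y\ne g^*(X)\mid X)\le\eta$ almost surely. This includes the realizable case.

**Definition 1.2** (Regular Marginal). *Let $D\subseteq\mathbb R^q$, $q\ge1$, be open and definable, and let $\pi:D\to\mathcal X$ be definable. A marginal is $(D,\pi)$-regular if it is the law of $\pi(Z)$, where $Z$ has a density $w$ on $D$ such that:*

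- *$w$ is bounded away from zero on each compact subset of $D$;*
- *$\int w^{1+a}<\infty$ and $\mathbb E|Z|^a<\infty$ for some $a>0$.*

**Definition 1.3** (Moving and Folding Curves). *A curve is a definable family $(g_u)_{u\in I}$ of members of $\overline{\mathbb H}$, indexed by an open interval. For each instance $x$, the function $u\mapsto g_u(x)$ is piecewise constant. A point at which its left and right limits differ is a switch of $x$.*

- *The curve is moving if every open subinterval contains a switch of some instance.*
- *It is folding if every open subinterval contains two switches of a single instance.*

### 1.3 Main Results

Our first result says that regular marginals always allow exponential rates.

**Theorem 1.4.** *Let $\mathbb H$ be definable, and let $(D,\pi)$ be as in Definition 1.2.*

1. *There is an active learner, depending only on $\mathbb H$, $D$ and $\pi$, with the following guarantee. For every $P$ with bounded noise and a $(D,\pi)$-regular marginal, there are $C,c>0$ such that*
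$$\mathbb E[\mathrm{er}_P(\hat h_n)]-\inf_{h\in\mathbb H}\mathrm{er}_P(h)\le Ce^{-cn}\qquad\text{for all }n.$$
2. *Let $\mu$ be $(D,\pi)$-regular, and suppose that $\mathbb H$ is infinite modulo $\mu$-null sets. On realizable distributions with marginal $\mu$, the rate $e^{-n}$ is a lower bound for active learning and the rate $1/n$ is a lower bound for passive learning, even if $\mu$ is known.*

For arbitrary marginals, the infinite trees can be replaced by curves.

**Theorem 1.5.** *A definable class has an infinite Littlestone tree if and only if its closure has a moving curve. It has an infinite star tree if and only if its closure has a folding curve. Hence, in the realizable case:*

- *If there is no moving curve, the class admits arbitrarily fast rates.*
- *If there is a moving curve but no folding curve, its optimal rate is $e^{-n}$.*
- *If there is a folding curve, it is learnable at rate $o(1/n)$ and requires rates arbitrarily close to $1/n$.*

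The classes in the first two cases are very rigid.

**Theorem 1.6.** *Let $\mathbb H$ be definable and learnable at rate $e^{-n}$ over all realizable distributions. Let $(g_\theta)_{\theta\in O}$ be a definable family in $\overline{\mathbb H}$, with $O\subseteq\mathbb R^k$ open and $k\ge1$. Then every ball in $O$ contains a ball $U$ for which $\mathcal X$ has a finite partition with the following property. If $x,x'$ lie in the same part, the sets $\{\theta\in U:g_\theta(x)=1\}$ and $\{\theta\in U:g_\theta(x')=1\}$ are nested up to a null set.*

Thus, near a generic parameter, the model is a finite collection of threshold problems on disjoint parts of the domain. Finally, the classification is effective.

**Theorem 1.7.** *There is an algorithm that takes a formula with rational coefficients defining a semialgebraic class and decides which case of Theorem 1.5 holds.*

### 1.4 Examples

**Neural networks.** Any fixed architecture built from arithmetic operations, ReLU, sigmoid and softmax units gives a definable class. Taking $D=\mathbb R^q$ and $\pi$ the identity in Theorem 1.4, one learner achieves exponential rates for all weights and all finite mixtures of non-degenerate Gaussians. The theorem also covers inputs on a sphere, and inputs produced from Gaussian noise by a known generator network.

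**Folding curves.** For halfplanes, take $g_u(x)=\mathbb 1[u^2-x_1u+x_2<0]$. The instance $(s+t,st)$ switches at $s$ and $t$. For axis-parallel quadrants, take $g_u(x)=\mathbb 1[x_1<u<x_2]$. Hence decision trees of depth two in the plane already require rates close to $1/n$ under arbitrary marginals.

**No folding curve.** Suppose that the concepts of a definable class depend on $x$ only through one fixed definable real feature. Along any curve, the pairs $s<t$ of switches of a common instance form a set of dimension at most one. Its closure meets the diagonal in finitely many points, so the curve does not fold.

**Finite trees do not suffice.** Let the instances be the triples $(a,s,t)$ with $s,t\in[0,1]$ and $t-s\ge a>0$. Let the concept $(a',u)$ output $1$ when $a=a'$ and $s<u<t$. Small values of $a$ give star trees of every finite depth. There is no infinite one: a single positive label determines $a'$, after which stars have size $O(1/a')$. So Theorem 1.7 cannot be proved by searching for a bound on the depth.

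### 1.5 Technical Challenges

At a degenerate target, the decision boundary need not respond to the parameters to first order. We show that the degenerate parameters form a definable set of smaller dimension, and treat that set as a new model. The difficulty is that probabilities are integrals, and integrals of definable functions need not be definable. We therefore measure a disagreement region by its inradius, which is definable and polynomially equivalent to its volume.

For arbitrary marginals, an infinite star tree is not a definable object, and we must extract a definable curve from it. We first prove that, without folding curves, the boundaries in parameter space follow finitely many normal fields. A Baire category argument then pushes any infinite star tree into parameter sets of ever smaller dimension.

## 2 Exponential Rates under Regular Marginals

### 2.1 Reduction to Line Searches

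After a change of coordinates (Appendix B.1), we may assume that $D$ lies in the unit ball and that, for some $C,b>0$,

$$\Pr[Z\in S]\le C\,\mathrm{vol}(S)^b\qquad\text{for all Borel }S\subseteq D. \tag{1}$$

We abbreviate $g(\pi(z))$ to $g(z)$. The next proposition says that, within a suitable subfamily, each target is determined by the points where its boundary crosses finitely many segments.

**Proposition 2.1.** *There is a finite list of definable families $(g_\theta)_{\theta\in O}$ in $\overline{\mathbb H}$, each indexed by an open subset of some $\mathbb R^k$, that depends only on $\mathbb H,D,\pi$ and has the following property.*

*Every $g^*\in\overline{\mathbb H}$ agrees almost everywhere on $D$ with a member $g_{\theta^*}$ of one of these families. For this member, either $k=0$, or there are*

- *a closed cube $Q\subseteq O$ with rational vertices that contains $\theta^*$,*
- *segments $\ell_1,\dots,\ell_k:[0,1]\to D$ with rational endpoints,*
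- *functions $\tau_1,\dots,\tau_k:Q\to(0,1)$, a compact set $K\subseteq D$ and a constant $\Lambda$,*

*such that for all $\theta,\theta'\in Q$:*

- **(P1)** *$g_\theta(z)=\mathbb 1[s>\tau_i(\theta)]$ whenever $|z-\ell_i(s)|<|s-\tau_i(\theta)|/\Lambda$;*
- **(P2)** *$|\theta-\theta'|\le\Lambda\max_i|\tau_i(\theta)-\tau_i(\theta')|$;*
- **(P3)** *$\mathrm{vol}\{z\in D:g_\theta(z)\ne g_{\theta^*}(z)\}\le\Lambda|\theta-\theta^*|^{1/(2q)}$;*
- **(P4)** *$\mathrm{vol}\{z\in K:g_\theta(z)\ne g_{\theta'}(z)\}\ge|\theta-\theta'|/\Lambda$.*

The proof is in Appendix B.2.

### 2.2 The Algorithm

An *expert* consists of a family from the list, a rational cube $Q\subseteq O$, rational segments $\ell_1,\dots,\ell_k$ in $D$, an integer $R\ge1$ and offsets $\beta\in\{0,1/2\}^k$. Enumerate the experts as $e=1,2,\dots$, and put $m_e=\lfloor n/(4e^2)\rfloor$.

A *request to a set* $A\subseteq\mathcal X$ draws a fresh batch of $8^{qn}$ unlabeled points and queries the first one in $A$. If there is none, it returns $0$.

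> **Exponential Rates Algorithm.** The input is a budget $n$.
>
> 1. Each expert $e\le n$ produces a candidate $f_e$. If $k=0$, this is the only member of its family. Otherwise let $T=\lfloor m_e/(12kR)\rfloor$.
>    - For each $i\le k$, run $4T$ steps of noisy binary search (Appendix B.3) on the grid $2^{-T}(\mathbb Z+\beta_i)\cap[0,1]$. To test a grid point $s$, take the majority of $R$ requests to $\pi(D\cap B(\ell_i(s),4^{-T}))$. Each step makes at most three tests. The search returns adjacent grid points $s_i<s_i'$.
>    - Let $f_e=g_\theta$ for some $\theta\in Q$ with $g_\theta(\ell_i(s_i))=0$ and $g_\theta(\ell_i(s_i'))=1$ for all $i$. If $T=0$ or there is no such $\theta$, use a default concept.
> 2. Start with $f_n$ as the incumbent. For $e=n-1,\dots,1$, make $m_e$ requests to the set where $f_e$ and the incumbent disagree. Keep whichever agrees with more of the answers.
> 3. Return the incumbent.

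The algorithm makes at most $2\sum_em_e\le n$ requests, so we may take $u(n)=n8^{qn}$. Its choices can be made definably, and hence measurably. We analyze it in Appendix B.3 and prove the lower bounds in Appendix B.4.

## 3 Rates under Arbitrary Marginals

### 3.1 Local Structure

Let $(g_\theta)_{\theta\in V}$ be a definable family in $\overline{\mathbb H}$. For an instance $x$, let $\partial_xV$ be the set of points of $V$ at which $\theta\mapsto g_\theta(x)$ is not locally constant on $V$. It is closed in $V$. If $V$ is nonempty, it has smaller dimension than $V$.

A *stable $r$-star* in $U\subseteq V$ consists of instances $x_1,\dots,x_r$ and parameters $\theta_0,\dots,\theta_r\in U\setminus\bigcup_i\partial_{x_i}V$ such that $g_{\theta_j}(x_i)\ne g_{\theta_0}(x_i)$ exactly when $i=j$.

**Lemma 3.1.** *Let $(g_\theta)_{\theta\in O}$ be a definable family in $\overline{\mathbb H}$, with $O\subseteq\mathbb R^k$ open and $k\ge1$.*

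1. *If $\overline{\mathbb H}$ has no moving curve, every ball in $O$ contains a ball with no stable $1$-star.*
2. *If $\overline{\mathbb H}$ has no folding curve, there is an integer $r$ with the following property. Every ball in $O$ contains a ball $U$ for which $\mathcal X$ splits into at most $r$ parts, so that no two instances of one part receive both patterns $(1,0)$ and $(0,1)$ on nonempty open subsets of $U$. In particular, $U$ contains no stable $(2r+1)$-star. One value of $r$ works for every family in a definable collection of such families.*

The proof is in Appendix C.1.

### 3.2 Finite Certificates

Write $\overline{\mathbb H}=\{g_\theta:\theta\in V_0\}$ with $V_0\subseteq\mathbb R^p$ definable. For definable $V\subseteq V_0$, let $V^{[r]}$ be the set of $\theta\in V$ all of whose neighborhoods in $V$ contain a stable $r$-star. Given positive integers $r_0,\dots,r_p$ and instances $x_0,\dots,x_p$, define

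$$V_{i+1}=V_i^{[r_i]}\cup\partial_{x_i}V_i .$$

We call $(r_0,\dots,r_p)$ a *certificate* if $V_{p+1}=\emptyset$ for every choice of the instances. For fixed integers, this is a first-order statement.

**Proposition 3.2.** *The following are equivalent: (i) $\mathbb H$ has no infinite star tree; (ii) $\overline{\mathbb H}$ has no folding curve; (iii) there is a certificate.*

*The following are also equivalent: (i′) $\mathbb H$ has no infinite Littlestone tree; (ii′) $\overline{\mathbb H}$ has no moving curve; (iii′) $(1,\dots,1)$ is a certificate.*

The proof is in Appendix C.2. Together with Theorem 1.1, this proves Theorem 1.5. Theorem 1.6 then follows from part 2 of Lemma 3.1, because a definable set with empty interior is null.

## 4 Deciding the Rate

*Proof of Theorem 1.7.* Let $\mathbb R^*$ be a $|\mathbb R|^+$-saturated real closed extension of $\mathbb R$. By saturation and transfer, $\overline{\mathbb H}$ consists exactly of the restrictions to $\mathcal X$ of the concepts $h_\theta$ with $\theta\in\Theta(\mathbb R^*)$.

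The pair $(\mathbb R^*,\mathbb R)$ is *tame*: every element of the large field that is bounded by an element of the small field is infinitely close to an element of the small field. The theory of proper tame pairs of real closed fields is complete (van den Dries and Lewenberg, 1995). It is recursively axiomatized, and therefore decidable.

For a formula $\psi$ describing a semialgebraic family with real parameters $c$, the statement "$\psi$ with parameters $c$ defines $\overline{\mathbb H}$" is first-order in this pair. So we can enumerate and decide all sentences of the following two kinds.

- For some $c$, the formula $\psi$ defines $\overline{\mathbb H}$, and a given tuple of integers is a certificate.
- For some $c$, the formula $\psi$ defines $\overline{\mathbb H}$, and a given formula, with some real parameters, defines a folding curve in it.

Some $\psi$ does define $\overline{\mathbb H}$, by Theorem A.2. By Proposition 3.2, there is a true sentence of exactly one kind. The search therefore halts and decides whether there is a folding curve. The same search with moving curves and the tuple $(1,\dots,1)$ separates the other two cases. ∎

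## 5 Conclusion

For definable classes, the $o(1/n)$ barrier of active learning occurs exactly when the closure has a folding curve. It cannot be witnessed under a regular marginal whose pair $(D,\pi)$ is known. We do not bound the running time of the learner or of the decision procedure. We leave open whether one learner can achieve Theorem 1.4 without knowing $(D,\pi)$.

## References

- A. Antos and G. Lugosi (1998). Strong minimax lower bounds for learning. *Machine Learning*.
- M.-F. Balcan, S. Hanneke and J. Wortman Vaughan (2010). The true sample complexity of active learning. *Machine Learning*.
- E. Baum (1991). Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Trans. Neural Networks*.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff (2021). A theory of universal learning. *STOC*.
- S. Dasgupta (2005). Coarse sample complexity bounds for active learning. *NIPS*.
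- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- L. van den Dries (2005). Limit sets in o-minimal structures. *Proc. RAAG Summer School Lisbon 2003*.
- L. van den Dries and A. Lewenberg (1995). T-convexity and tame extensions. *J. Symbolic Logic*.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM J. Computing*.
- E. Friedman (2009). Active learning for smooth problems. *COLT*.
- S. Hanneke (2012). Activized learning: transforming passive to active with improved label complexity. *JMLR*.
- S. Hanneke (2014). Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*.
- S. Hanneke, A. Karbasi, S. Moran and G. Velegkas (2024). Universal rates for active learning. *NeurIPS*.
- S. Hanneke and L. Yang (2015). Minimax analysis of active learning. *JMLR*.
- A. Kechris (1995). *Classical Descriptive Set Theory*. Springer.
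- S. Kulkarni, S. Mitter and J. Tsitsiklis (1993). Active learning using arbitrary binary valued queries. *Machine Learning*.
- M. Laskowski (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*
- A. Macintyre and E. Sontag (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.
- D. Marker and C. Steinhorn (1994). Definable types in o-minimal theories. *J. Symbolic Logic*.
- D. Sharma (2026). When can unlabeled data pools replace membership queries? arXiv:2610.41001.
- G. Wang and S. Dughmi (2026). On the sample complexity of active learning with membership queries. arXiv:2609.27241.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*
- Y. Yomdin and G. Comte (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

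## A Omitted Details from Section 1

We use the following standard facts (van den Dries, 1998).

- For each finite $r$, a definable set is a finite union of $C^r$ cells, and the decomposition can be chosen uniformly in a definable family. A $k$-dimensional cell is definably homeomorphic to an open subset of $\mathbb R^k$. A definable function on an open set is $C^r$ outside a closed set of smaller dimension.
- For definable $A\subseteq\mathbb R^k$, having dimension less than $k$, having empty interior, being nowhere dense and being null are equivalent.
- If $A\neq\emptyset$ is definable, then $\dim(\mathrm{cl}A\setminus A)<\dim A$. It follows that if $\dim A<k$, then $A$ is a $C^r$ hypersurface near each of its points outside a set of dimension at most $k-2$.
- In a definable family, the number of connected components is bounded. In particular, its finite members have bounded size.
- Definable families of nonempty sets have definable choice functions. Definable equivalence relations have definable sets of representatives.
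- Definable classes have finite VC dimension. Definable sets are $G_\delta$, so these classes satisfy the measurability assumption of Theorem 1.1.

The next bound is classical (Yomdin and Comte, 2004). We recall the argument.

**Lemma A.1.** *Consider a definable family of sets of dimension less than $k$, all contained in one bounded subset of $\mathbb R^k$. There is $C$ such that their $\rho$-neighborhoods have volume at most $C\rho$ for all $\rho\le1$.*

*Proof.* Given a member $A$, take a grid of mesh $\rho$ with no vertex in $A$. If a grid cube meets $A$, consider a face of least dimension $j\ge1$ that meets $A$. This face contains a whole component of the intersection of $A$ with the $j$-plane it spans. There are $O(\rho^{j-k})$ relevant $j$-planes, each with boundedly many components. So $A$ meets $O(\rho^{1-k})$ cubes. ∎

**Theorem A.2** (van den Dries, 2005). *In an o-minimal expansion of the real field, the closure of a definable family of subsets of $\mathbb R^m$, in the product topology of $\{0,1\}^{\mathbb R^m}$, is a definable family.*

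**Lemma A.3.** *A distribution $P$ is realizable if and only if $\mathrm{er}_P(g)=0$ for some $g\in\overline{\mathbb H}$.*

*Proof.* Suppose $\mathrm{er}_P(h_j)\le2^{-j}$ with $h_j\in\mathbb H$. Almost surely $h_j(X)=Y$ for all large $j$, so any cluster point of $(h_j)$ in the compact set $\overline{\mathbb H}$ has zero error.

Conversely, let $g\in\overline{\mathbb H}$ have zero error. The sets $\{h\ne g\}$, $h\in\mathbb H$, form a definable VC class, so they have a finite $\varepsilon$-net under the marginal. Some $h\in\mathbb H$ agrees with $g$ on the net, and then $\mathrm{er}_P(h)\le\varepsilon$. ∎

## B Omitted Details from Section 2

### B.1 Normalization

The map $z\mapsto z/(1+|z|)$ is a definable $C^1$ diffeomorphism onto the unit ball, with Jacobian $(1+|z|)^{-(q+1)}$. It preserves the local lower bound on the density. If the image of $S$ has volume $v$, the inequalities of Markov and Hölder give, for every $L>0$,

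$$\Pr[Z\in S]\le L^{-a}\,\mathbb E|Z|^a+\|w\|_{1+a}\big((1+L)^{q+1}v\big)^{a/(1+a)} .$$

Taking $L=v^{-1/(2q+2)}$ gives (1) in the new coordinates.

### B.2 Proof of Proposition 2.1

We begin with two lemmas about a definable family $(g_\theta)_{\theta\in O}$, where $O\subseteq\mathbb R^k$ is open and $k\ge1$. Write $\Delta(\theta,\theta')=\{z\in D:g_\theta(z)\ne g_{\theta'}(z)\}$.

**Lemma B.1.** *For every $\theta$ outside a definable set of dimension less than $k$, we have $\mathrm{vol}\,\Delta(\theta,\theta')=O(|\theta-\theta'|^{1/(2q)})$ as $\theta'\to\theta$.*

*Proof.* Let $\iota(\theta,\theta')$ be the supremum of the radii of the open balls contained in $\Delta=\Delta(\theta,\theta')$, or zero if there are none. Every point of $\Delta$ is within distance $\iota$ of its boundary. Lemma A.1 therefore gives

$$c\,\iota^q\le\mathrm{vol}\,\Delta\le C\iota .$$

Let $E$ be the set of $\theta$ such that $\iota(\theta,\theta')^{2q}\le|\theta-\theta'|$ for all $\theta'$ near $\theta$. This set is definable, and the conclusion holds on it. It remains to show that $E$ has full measure.

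Put $v_j(\theta)=\mathrm{vol}\{z\in D:\mathrm{dist}(\theta,\partial_{\pi(z)}O)\le2^{-j}\}$, with $\partial_xO$ as in Section 3.1. By Fubini's theorem and Lemma A.1, the integral of $v_j$ over a ball in $O$ is $O(2^{-j})$. So $\sum_j2^{2j/3}v_j(\theta)<\infty$ for almost every $\theta$.

If $\theta'$ is near $\theta$ and $z\in\Delta(\theta,\theta')$, the segment from $\theta$ to $\theta'$ meets $\partial_{\pi(z)}O$. Hence, for almost every $\theta$, we have $\mathrm{vol}\,\Delta=O(|\theta-\theta'|^{2/3})$. Then $\iota^{2q}=O(|\theta-\theta'|^{4/3})$, and so $\theta\in E$. ∎

Let $W$ be the boundary of $\{(z,\theta):g_\theta(z)=1\}$ in $D\times O$. Let $W_0$ consist of the points of $W$ near which $W$ is not a $C^{q+1}$ hypersurface. Let $W_1$ consist of the other points of $W$ at which the two sides carry different labels. Write a normal to $W_1$ as $(\nu_z,\nu_\theta)\in\mathbb R^q\times\mathbb R^k$.

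**Lemma B.2.** *Suppose that $\Delta(\theta,\theta')$ has positive volume whenever $\theta\ne\theta'$. For every $\theta$ outside a definable set of dimension less than $k$, there are $k$ points $(z_i,\theta)\in W_1$ at which the components $\nu_z$ are nonzero and the components $\nu_\theta$ are linearly independent.*

*Proof.* The property is definable, so suppose that it fails on a ball. The points with $\nu_z=0$ are the critical points of the projection $W_1\to O$. By Sard's theorem, their images form a null definable set. Shrink the ball to avoid it.

Over each $\theta$ in the ball, the vectors $\nu_\theta$ now span a proper subspace. Choose definably a unit vector $v(\theta)$ orthogonal to that subspace. On a smaller open set, $v$ is $C^1$, and there are $C^1$ coordinates $\theta=(y,t)$, ranging over a box, in which $v=\partial/\partial t$.

Consider the projection $(z,y,t)\mapsto(z,y)\in\mathbb R^{q+k-1}$. The image of $W_0$ is null, because $\dim W_0\le q+k-2$. The field $\partial/\partial t$ is tangent to $W_1$, so every point of $W_1$ is critical. Its image is null by Sard's theorem in equal dimensions.

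Outside $W_0\cup W_1$, the label agrees almost everywhere with a locally constant function. For almost every $(z,y)$, that function is therefore constant in $t$. By Fubini's theorem, there are $y$ and $t\ne t'$ such that $g_{(y,t)}=g_{(y,t')}$ almost everywhere on $D$. This is a contradiction. ∎

*Proof of Proposition 2.1.* Agreement almost everywhere on $D$ is a definable equivalence relation on the parameters of $\overline{\mathbb H}$, since it says that the disagreement set has empty interior. Take a definable set of representatives and decompose it into cells. Each cell gives a family indexed by an open subset of some $\mathbb R^k$, which we add to the list.

For a cell with $k\ge1$, the exceptional sets of Lemmas B.1 and B.2 have smaller dimension. Decompose them into cells and repeat. The process ends with a finite list. Every representative is then a point $\theta^*$ of a family in which either $k=0$ or both lemmas apply at $\theta^*$. Assume the latter.

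Near each point $(z_i,\theta^*)$ of Lemma B.2, choose a $C^1$ defining function $F_i$ of $W_1$, with label $1$ where $F_i>0$ and label $0$ where $F_i<0$. At these points $\nabla_zF_i\ne0$, and the vectors $\nabla_\theta F_i$ are independent. Take a short rational segment $\ell_i$ that is nearly centered at $z_i$ and points nearly along $\nabla_zF_i$.

For $\theta$ near $\theta^*$ and small $y\in\mathbb R^q$, the function $s\mapsto F_i(\ell_i(s)+y,\theta)$ has derivative bounded below by a positive constant. It has a unique zero $\tau_i^y(\theta)\in(0,1)$, which is $C^1$ in $(y,\theta)$. Put $\tau_i=\tau_i^0$. Since $F_i$ is locally Lipschitz, (P1) holds for large $\Lambda$.

The gradient of $\tau_i$ at $\theta^*$ is a nonzero multiple of $\nabla_\theta F_i$, evaluated at a point near $(z_i,\theta^*)$. If the segments are short enough, these gradients are independent. Hence, on a small cube $Q$ and for all $y$ in a small closed ball,

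$$\max_i|\tau_i^y(\theta)-\tau_i^y(\theta')|\ge c|\theta-\theta'| .$$

The case $y=0$ is (P2). The point $\ell_i(s)+y$ lies in $\Delta(\theta,\theta')$ whenever $s$ is strictly between $\tau_i^y(\theta)$ and $\tau_i^y(\theta')$. Integrating over $s$ and $y$ and summing over $i$ gives (P4), with $K$ the union of the translated segments. Lemma B.1 gives (P3) once $Q$ is small. ∎

### B.3 Proof of Theorem 1.4, Part 1

Fix $P$, with marginal $\mu$, target $g^*$ and noise bound $\eta$. Write $d(f)=\mu(f\ne g^*)$. Since $g^*$ is a Bayes classifier, the excess error of $f$ is at most $d(f)$. Constants below may depend on $P$, and we may assume that $n$ is large.

**Noisy binary search.** We use the method of Feige et al. (1994). Arrange the gaps between adjacent grid points as the leaves of a binary search tree of depth at most $T$. Extend each leaf by an infinite path of copies of itself. Start at the root. At each step, test the two endpoints of the current interval and its splitting point, if it has one. If the endpoint answers are $(0,1)$, move to the indicated child. Otherwise move to the parent, or stay if at the root.

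Suppose that the true labels form a threshold inside the grid, and that each test errs with probability at most $1/30$ given the past. A step without errors advances one edge toward, or along, the correct infinite path. Any other step loses at most one edge. By Azuma's inequality, at most $T$ of the $4T$ steps contain an error, except with probability $e^{-cT}$. In that case the walk ends on the correct path.

**A good candidate.** Apply Proposition 2.1 to $g^*$. Since $Z$ has a density, $g^*=g_{\theta^*}$ holds $\mu$-almost everywhere. If $k=0$, a fixed expert has $d(f_e)=0$.

Otherwise, consider the $2^k$ experts that use the family, cube and segments of the proposition, and a value of $R$ that is large in terms of $\eta$. Their indices are at most a constant $e^*$, and their values of $T$ are $\Theta(n)$. These values of $T$ may differ. To make them equal, we let the $2^k$ experts that differ only in $\beta$ all use the smallest of their values of $T$. This convention is part of the algorithm, and it only reduces the number of requests.

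For each $i$, one of the two grids stays at distance at least $2^{-T}/4$ from $\tau_i(\theta^*)$. Let $e\le e^*$ be the expert whose offsets achieve this for every $i$. By (P1), for each grid point $s$, the concept $g_{\theta^*}$ equals $\mathbb 1[s>\tau_i(\theta^*)]$ on all of $\pi(D\cap B(\ell_i(s),4^{-T}))$.

This set has probability at least $c4^{-qT}\ge c4^{-qn}$. A batch misses it with probability at most $\exp(-c2^{qn})$. So each request errs with probability at most $\eta+o(1)$, and each test errs with probability at most $1/30$.

Except with probability $ke^{-cT}$, we thus have $s_i<\tau_i(\theta^*)<s_i'$ for all $i$. Then $\theta^*$ satisfies the conditions that define $f_e$. By (P1), any $\theta\in Q$ that satisfies them has $\tau_i(\theta)\in[s_i,s_i']$. Now (P2) gives $|\theta-\theta^*|\le\Lambda2^{-T}$. By (P3) and (1), $d(f_e)\le Ce^{-cn}$.

**Selection.** Choose $L\ge2$ with $(1-1/L)(1-\eta)>1/2$. Suppose that step 2 compares $f$ and $f'$ using $m_j$ requests, and that $d(f)>L\max\{d(f'),2^{-n}\}$.

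Their disagreement region has mass at least $2^{-n}$. On that region, $f'$ agrees with $g^*$ with conditional probability at least $1-1/L$. Each request therefore favors $f'$ with probability at least $(1-1/L)(1-\eta)-o(1)$. By Hoeffding's inequality, $f$ wins with probability at most $e^{-cm_j}$.

Apply this to the comparisons $j=e,e-1,\dots,1$, each of which has $m_j=\Omega(n)$. Except with probability $Ce^{-cn}$, the output satisfies

$$d(\hat h_n)\le L^{e^*}\max\{d(f_e),2^{-n}\}.$$

Hence $\mathbb E[d(\hat h_n)]\le Ce^{-cn}$. ∎

### B.4 Proof of Theorem 1.4, Part 2

We combine the counting argument of Kulkarni et al. (1993) with Fatou's lemma, as in Antos and Lugosi (1998).

The set of representatives in Appendix B.2 is infinite, so it has a cell of positive dimension. At a non-exceptional point of that cell, (P4) holds. Restricting to a segment gives a definable family $(g_u)_{u\in[0,1]}$ with $\mu(g_u\ne g_{u'})\ge c|u-u'|$. By Lemma A.3, each $g_u$ gives a realizable distribution.

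Draw $u$ uniformly, and condition on the unlabeled data and the learner's randomness. As $u$ varies, an active learner has at most $N_n=2^n$ possible outputs. A passive learner has at most $N_n=O(n)$, because the label of each sample point is a function of $u$ with boundedly many pieces.

A fixed output has error less than $c/(4N_n)$ only for $u$ in a set of diameter at most $1/(2N_n)$. So the error is at least $c/(4N_n)$ with probability at least $1/2$. By the reverse Fatou lemma, there is a fixed $u$ for which this event has conditional probability at least $1/3$ for infinitely many $n$. For these $n$, the expected error is at least $c/(12N_n)$. ∎

## C Omitted Details from Section 3

### C.1 Proof of Lemma 3.1

We may replace $O$ by the given ball and shrink it finitely many times. Write $Z_x=\partial_xO$. Call a parameter *stable* for $x$ if it lies outside $Z_x$. Let $j=1$ in part 1 and $j=2$ in part 2.

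**Generic lines and parabolas.** Consider the parabolas $u\mapsto\theta+uv+u^2w$. Let $\delta(\theta,v,w)$ be the supremum of the $\delta\le1$ such that, on $(-\delta,\delta)$, the parabola stays in $O$ and no instance has $j$ switches. This function is definable.

Its zero set has empty interior. Otherwise it would contain all small time shifts of one parabola, and a piece of that parabola would be a moving curve ($j=1$) or a folding curve ($j=2$). So $\delta$ is positive and continuous on a dense open definable set $\Omega_2$ of triples $(\theta,v,w)$.

The same argument for lines gives a dense open definable set $\Omega_1$ of pairs $(\theta,v)$. By Fubini's theorem, almost all fibers of $\Omega_1$ and $\Omega_2$ are dense.

**Part 1.** Since $\Omega_1$ is open, there are $\theta_0$ and a basis $v_1,\dots,v_k$ with every $(\theta_0,v_i)\in\Omega_1$. In a small box around $\theta_0$ with these axes, no instance has a switch along an axis-parallel segment.

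Suppose that some $x$ has stable parameters with both labels in the box. After perturbing them, we can join them by an axis-parallel path whose corners are stable. One of its edges contains a switch, which is a contradiction.

**Part 2.** Call $(\theta,\nu)$ a *wall element* of $x$ if $Z_x$ is a $C^2$ hypersurface near $\theta$, its two sides carry different labels, and $\nu$ is the unit normal pointing to the side labeled $1$. Let $N(\theta)$ be the set of $\nu$ such that $(\theta,\nu)$ is a wall element of some instance. These sets form a definable family.

*Step 1: $N(\theta)$ is finite for almost every $\theta$.* Let $\theta$ have a dense fiber in $\Omega_2$, and suppose that $N(\theta)$ is infinite. Then it contains an arc with distinct endpoints $\nu',\nu''$. Every $v$ with $\nu'\cdot v<0<\nu''\cdot v$ is orthogonal to some $\nu$ on the arc. Such vectors $v$ form a nonempty open set. Choose one for which $\{w:(\theta,v,w)\in\Omega_2\}$ is dense.

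Let $x$ have the wall element $(\theta,\nu)$ with $\nu\cdot v=0$. Let $F$ be a $C^2$ defining function of $Z_x$ near $\theta$, with $\nabla F(\theta)=\nu$. Choose $w$ with $(\theta,v,w)\in\Omega_2$ and $2\nu\cdot w+F''(\theta)(v,v)\ne0$.

Along this parabola, $F$ has a strict local extremum of value $0$ at $u=0$. Translating the parabola slightly along $\nu$ or $-\nu$ produces two switches of $x$ arbitrarily close to $u=0$. This contradicts the positivity and continuity of $\delta$ at $(\theta,v,w)$.

After shrinking $O$, we therefore have $N(\theta)=\{\nu_1(\theta),\dots,\nu_r(\theta)\}$, where the $\nu_i$ are $C^1$ and distinct at every point. If $N(\theta)$ is empty, take $r=1$ and any constant unit field. The finite sets $N(\theta)$ have bounded size, also across a definable collection of families. This gives the required bound on $r$.

*Step 2: walls are oriented consistently.* Let $(\theta_0,v)\in\Omega_1$. We claim that no instance $x$ has wall elements $(\theta,\nu)$ and $(\theta',\nu')$, with $\theta,\theta'$ sufficiently near $\theta_0$, such that $\nu\cdot v>0>\nu'\cdot v$.

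Choose $\rho>0$ so that, for all $(a,v')$ near $(\theta_0,v)$, each instance has at most one switch on $\{a+uv':|u|<2\rho\}$. Suppose that such wall elements exist. For $a$ near $\theta$, the label of $x$ along $a+uv$ switches from $0$ to $1$ near $u=0$. For $a'$ near $\theta'$, it switches from $1$ to $0$ along $a'+uv$.

Choose $a,a'$ so that $a\pm\rho v$, $a'\pm\rho v$ and $m=(a+a')/2$ are all stable. Then $a+\rho v$ and $a'-\rho v$ have label $1$, while $a-\rho v$ and $a'+\rho v$ have label $0$. Both pairs have midpoint $m$. So one of the two segments joining them contains two switches, whichever label $m$ has.

These segments are $\{m+uv':|u|\le\rho\}$ with $v'=v\pm(a-a')/(2\rho)$. When $\theta,\theta'$ are near $\theta_0$, the pair $(m,v')$ is near $(\theta_0,v)$. This is a contradiction.

*Step 3: each instance follows one field.* Fix $\theta_0$ with a dense fiber in $\Omega_1$. For each $i\ne i'$, choose $v$ in that fiber with $\nu_i(\theta_0)\cdot v>0>\nu_{i'}(\theta_0)\cdot v$. By Step 2 and continuity, there is a ball $B$ around $\theta_0$ in which all wall elements of any one instance belong to a single field $\nu_i$.

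Partition $\mathcal X$ according to this index. Put the instances with no wall element in $B$ into the first part. Shrink $B$ so that $\nu_i(\theta)\cdot\nu_i(\theta_0)\ge1/2$ on $B$ for all $i$. Let $U$ be the concentric ball whose radius is twenty times smaller.

*Step 4: instances of one part are nested.* Let $x,x'$ follow the same field $\nu$. Suppose that they receive $(1,0)$ near $\theta\in U$ and $(0,1)$ near $\theta'\in U$. Put $\xi=\theta'-\theta$ and $\nu_0=\nu(\theta_0)$. For $|\lambda|\le2|\xi|$, solve

$$\dot\gamma=\xi+\frac{\lambda-\nu(\gamma)\cdot\xi}{\nu(\gamma)\cdot\nu_0}\,\nu_0,\qquad\gamma(0)=\theta .$$

The speed is at most $7|\xi|$, so $\gamma$ stays in $B$ up to time $1$. By construction $\nu(\gamma)\cdot\dot\gamma=\lambda$, and $\gamma(1)=\theta'+\zeta(\lambda)\nu_0$ for a continuous function $\zeta$.

This function is negative at $-2|\xi|$ and positive at $2|\xi|$, so it has a zero. Choose $\lambda\ne0$ so close to that zero that the pattern near $\gamma(1)$ is still $(0,1)$.

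Approximate $\gamma$ by a polygon in $B$ along which the inner product of $\nu$ with the direction of motion always has the sign of $\lambda$. After a generic perturbation of the vertices, three further properties hold:

- The vertices are stable for $x$ and $x'$, and the two ends retain their patterns.
- The edges meet $Z_x\cup Z_{x'}$ in finitely many points.
- The edges meet each of $Z_x,Z_{x'}$ only where it is a $C^2$ hypersurface, because the remaining points form a set of dimension at most $k-2$.

Every switch of $x$ or $x'$ along the polygon now occurs at a wall element with normal $\nu$. So all switches go from $0$ to $1$ if $\lambda>0$, and all go from $1$ to $0$ if $\lambda<0$. Neither case leads from $(1,0)$ to $(0,1)$, which is a contradiction.

Finally, a stable $(2r+1)$-star in $U$ would contain two instances from the same part with the same label at its center. The two parameters that flip them would give both patterns on open sets. ∎

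### C.2 Proof of Proposition 3.2

**(i) implies (ii).** Suppose that there is a folding curve. The number of switches of an instance along it is bounded. Let $j\ge2$ be the largest integer for which there is an interval $J$ all of whose open subintervals contain $j$ switches of one instance. By maximality, we can shrink $J$ so that no instance has $j+1$ switches in it.

Given an open interval $I_0\subseteq J$ and an integer $r$, we build a node with $r$ points. For $i=1,\dots,r$, choose $x_i$ with $j$ switches in $I_{i-1}$. It has no other switch in $J$. Let $s_i<t_i$ be the first two, and let $a_i$ be its label just to the left of $s_i$. Put $L_i=(s_i,t_i)$. Let $I_i\subseteq I_{i-1}$ be an open interval with left endpoint $t_i$ on which $x_i$ has label $a_i$.

Apart from finitely many parameters, $x_i$ has label $1-a_i$ on $L_i$. It has label $a_i$ on the earlier intervals $L_{i'}$, which lie to the left of $s_i$, and on the later ones, which lie in $I_i$. Shrink each $L_i$ to avoid the exceptional parameters. Then $L_i$ realizes the $i$-th edge of the node $(x_1,a_1),\dots,(x_r,a_r)$.

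Repeating the construction inside each $L_i$ with $r+1$ points gives an infinite star tree for $\overline{\mathbb H}$. Each finite path is also realized in $\mathbb H$, so (i) fails.

**(i′) implies (ii′).** Along a moving curve, every open interval contains two open subintervals on which some instance has opposite labels. Iterating gives an infinite Littlestone tree.

**(ii) implies (iii), and (ii′) implies (iii′).** Suppose that $r_0,\dots,r_{i-1}$ have been chosen. As the instances vary, the sets $V_i$ form a definable family. Decompose them uniformly into cells.

If $\dim V_i=k$, each of its points outside a set of smaller dimension has a neighborhood in $V_i$ that lies in a single $k$-dimensional cell. Apply Lemma 3.1 to these cells. It gives one integer $r_i$ such that the definable set $V_i^{[r_i]}$ has empty interior in each of them. Under (ii′), we may take $r_i=1$. If $k=0$, then $V_i^{[r_i]}$ is empty.

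Hence $\dim V_{i+1}<\dim V_i$ whenever $V_i\ne\emptyset$. Since $\dim V_0\le p$, we get $V_{p+1}=\emptyset$.

**(iii) implies (i).** Suppose that there are both a certificate and an infinite star tree. The branches of the tree form a compact metrizable space. By compactness of $\overline{\mathbb H}$, the labels along each branch are realized by some $g_\theta$ with $\theta\in V_0$.

This relation between branches and parameters is Borel. By the Jankov–von Neumann theorem, it has a selection $\sigma$ that is Baire measurable. The restriction of $\sigma$ to some dense $G_\delta$ set $G_0$ is therefore continuous (Kechris, 1995, Theorems 18.1, 21.6 and 8.38).

We choose instances $x_i$ and nonempty relatively open sets $G_i\subseteq G_0$ with $\sigma(G_i)\subseteq V_i$. Given $G_i$, each set $A_x=G_i\cap\sigma^{-1}(\partial_xV_i)$ is closed in $G_i$. If some $A_x$ has nonempty relative interior, take $x_i=x$ and let $G_{i+1}$ be that interior.

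Otherwise every $A_x$ is nowhere dense. Take a branch $b\in G_i$ and a neighborhood $U$ of $\sigma(b)$. Choose a node on $b$ so deep that it has at least $r_i+1$ points, and that all branches of $G_0$ through it lie in $G_i\cap\sigma^{-1}(U)$.

Through each child of this node, choose a branch of $G_0$ that avoids the sets $A_x$ for the finitely many points $x$ of the node. Keep $r_i$ of the points. The images under $\sigma$ of the corresponding $r_i$ branches, with the image of one further branch as the center, form a stable $r_i$-star in $U\cap V_i$. Thus $\sigma(G_i)\subseteq V_i^{[r_i]}$, and we take $G_{i+1}=G_i$ with any $x_i$.

After $p+1$ steps, $V_{p+1}$ is nonempty. This contradicts the certificate.

**(iii′) implies (i′).** The same argument applies to an infinite Littlestone tree, since the two children of a node supply a stable $1$-star. ∎
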